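# Smoothed Convolutional Arithmetic Circuits of Any Width Are Learnable in Quasi-Polynomial Time from Complex Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional arithmetic circuits are convolutional networks with linear activation and product pooling. Cohen and Shashua showed that depth efficiency is complete for these circuits and incomplete for convolutional rectifier networks. They suggested that an effective training method could make the circuits a provably superior architecture. The difficulty is that a deep circuit on $N$ patches computes a homogeneous polynomial of degree $N$, which typically has exponentially small correlation with any fixed function.

In this paper we learn deep circuits from random examples. We assume a known binary pooling tree, $r$ channels in every layer, a standard complex Gaussian representation, and bounded independent weights with densities at most $1/\sigma$. The algorithm uses $N^{O(\log(r/\sigma))}$ examples and operations. This is polynomial for fixed $r$ and $\sigma$, and quasi-polynomial when $r$ and $1/\sigma$ are polynomial in $N$. Weight sharing and independent multiplicative label noise are allowed. We then show that rectifier networks of the same shape, smoothed in the same way and given real Gaussian inputs, admit no such guarantee. They require exponential resources from statistical query algorithms, and learning them by any algorithm is at least as hard as a cryptographic learning problem.

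## 1 Introduction

A convolutional network (*ConvNet*) is specified by its shape and by two operators, activation and pooling. ReLU activation with max pooling gives a *convolutional rectifier network*. Linear activation with product pooling gives a *convolutional arithmetic circuit*. Outside a set of weights of measure zero, a deep circuit with $N$ patches and $r$ channels computes a function that requires $r^{N/2}$ channels from a shallow one [2]. Cohen and Shashua [1] proved that for rectifier networks the exceptional set has positive measure, assuming covering templates exist. They conjectured that circuits could become a provably better architecture once methods for training them are found.

The conjecture raises a basic question. *Can a deep convolutional arithmetic circuit be learned efficiently from labeled examples at all?* There are reasons for doubt. Its coefficient tensor has $r^N$ entries. The function has no terms of low degree from which to start, and for random weights its correlation with any fixed function is of order at most $r^{-N/2}$ (claim 3).

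We give a positive answer for *smoothed* weights, meaning arbitrary bounded weights subjected to a random perturbation of size $\sigma$. A circuit of depth $L=\log_2N$ with $r$ channels in every layer is learned in time $(r/\sigma)^{O(L)}$ (theorem 1). The exponent of $r$ thus drops from $2^L$ to $O(L)$, with no restriction on $r$. We require the representation layer to output standard *complex* Gaussian vectors, as Fourier filters do on real Gaussian patches. The result follows from one for fixed weights, in which the running time is polynomial in the size of the circuit and an explicit condition number (theorem 2).

The proof has two main ideas. First, product pooling has a continuous symmetry: a channel can be scaled up on one side of a pooling window and down on the other. We show that the *logarithm* of the labels determines a positive semidefinite form whose kernel is exactly this symmetry, whatever the unknown layers above are. Diagonalizing an element of the kernel reveals one layer. Second, learning layers one at a time would normally multiply the error by a large factor at each layer. We prevent this by letting every step correct the layers beneath it.

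Rectifier networks behave differently. With $r=N^2$ and $\sigma=N^{-c}$, where circuits are learned in time $N^{O(\log N)}$, smoothed rectifier networks on real Gaussian inputs are exponentially hard for statistical query algorithms. They are also hard for all algorithms under cryptographic assumptions (theorem 3).

Sec. 2 reviews earlier work. Sec. 3 defines the learning problem and states the main theorem, and sec. 4 introduces the normalization on which our estimates rest. Sec. 5 contains the algorithm, its analysis and the lower bound. Sec. 6 concludes.

## 2 Related Work

Deep convolutional arithmetic circuits correspond to Hierarchical Tucker decompositions [2, 3]. When the learner may *choose* its inputs, such models are learnable as multiplicity automata [5, 6]. Kayal [7] and Kayal et al. [8] reconstruct polynomials from queries by computing the Lie algebra of their symmetries. We borrow this strategy. What is new is a way to obtain the Lie algebra from random examples, with stability that does not deteriorate across layers.

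Recovery guarantees for hierarchical tensors and tensor trains, such as [9, 10], concern dense Gaussian or Fourier-type measurements, which involve exponentially many random numbers. A labeled example is a rank-one measurement. The algorithms of [11] learn tree tensor networks from copies of a quantum state. Furman et al. [12] show that tree tensor networks are hard in the worst case for gradient descent on sampled entries. We know of no published algorithm that learns circuits of logarithmic depth and polynomial width from random examples in subexponential time.

Several works learn deep targets by exploiting simple components that correlate with the label [15, 16, 17, 18]. In particular, Ren, Wang and Lee [16] learn staircase functions of logarithmic depth, whose high-degree terms are built from lower-degree terms present in the target. Our targets have no lower-degree terms. Daniely, Srebro and Vardi [19] learn random networks of constant depth in polynomial time for each fixed accuracy.

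We also use several known ideas. Gaussian integration by parts is standard in learning shallow networks [14]. Transforming labels to expose hidden structure appears in Chen and Meka [13], for polynomials of few relevant dimensions and at a cost exponential in the degree. Correcting lower layers while learning higher ones is the theme of [15]. The positivity in claim 5 comes from the plurisubharmonicity of $\log|h|$ for holomorphic $h$, as in the Poincaré–Lelong formula [25].

Our lower bound follows the approach of Daniely, Srebro and Vardi [20]. They prove super-polynomial hardness for smoothed fully-connected ReLU networks by confining the secret to one layer. We adapt this to ConvNets without biases, using a quadratic encoding like that of Klivans and Sherstov [21], and obtain exponential bounds.

## 3 From Networks to Learning Problems

We study the deep ConvNet of [1] with $N=2^L$ patches, $L\ge2$, and $r\ge2$ channels in the representation and in every hidden layer. Its locations form a complete binary tree, with leaves at level $0$ and the root at level $L$. The input $X=(x_1,\dots,x_N)$ lists the representation vectors of the patches.

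Every non-root node $w$ holds an $r\times r$ matrix $A_w$ of conv weights, and the root holds output weights $a\in\mathbb R^r$. Write $\circ$ for the entrywise product. For a leaf $i$, a non-root node $w$, and a node $v$ with children $u,u'$, the circuit computes

$$\psi_i=x_i,\qquad \phi_w=A_w\psi_w,\qquad \psi_v=\phi_u\circ\phi_{u'},\qquad h(X)=a^\top\psi_{\rm root}.\tag{1}$$

The rectifier network is obtained by putting $\psi_v=\max\{\phi_u,\phi_{u'},0\}$ instead.

A network is **$\sigma$-smoothed**, for $0<\sigma\le1$, if its weights are independent random variables in $[-1,1]$ with densities at most $1/\sigma$. In the *shared* case there is one such matrix per level, used at all of its nodes. The densities are unknown to the learner. The definition covers uniform weights, as considered in [1], and small perturbations of arbitrary weights, as in smoothed analysis [4].

For circuits, $x_1,\dots,x_N$ are independent standard complex Gaussian vectors in $\mathbb C^r$. This is the representation obtained from independent real Gaussian patches by $r$ normalized Fourier filters with distinct frequencies, none equal to its own negative or to the negative of another.

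An **example** is a pair $(X,y)$ with $y=\xi\,h(X)$. The noise $\xi$ is independent of $X$ and satisfies

$$\mathbb E\xi=1,\qquad \mathbb E|\xi|^2\le B,\qquad \mathbb E\log^4|\xi|\le B.$$

Exact labels correspond to $\xi=1$. Arithmetic operations, logarithms and Gaussian draws are counted at unit cost.

**Theorem 1.** *There are an absolute constant $C$ and an algorithm with the following property. Given $L,r,\sigma,B$, parameters $\varepsilon,\delta\in(0,1)$, and independent examples from a $\sigma$-smoothed circuit (shared or unshared) on standard complex Gaussian inputs, it uses at most*

$$\Big(\frac{(r/\sigma)^L\,B}{\varepsilon\delta}\Big)^{C}$$

*examples and operations. With probability at least $1-\delta$, over the weights, the examples and its own randomness, it returns $\hat h$ such that*

$$\Pr_X\big[\,|\hat h(X)-h(X)|\le\varepsilon|h(X)|\,\big]\ge1-\varepsilon.$$

*The hypothesis $\hat h$ is a circuit of the same shape with complex unshared weights.*

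## 4 Normalized Decompositions

The function $h$ does not determine the weights. A row of $A_u$ can be rescaled if the matching column of the parent's matrix compensates. The channels of two siblings can likewise be permuted together. We therefore work with quantities that rescaling does not affect.

Norms of vectors are Euclidean, norms of matrices are spectral, and $\operatorname{cond}(M)=\|M\|\|M^{-1}\|$. We write $D(z)$ for the diagonal matrix with diagonal $z$, and $\mathbf 1$ for the all-ones vector. At an input where no activation vanishes, define

$$\Pi_w(X)=D(\phi_w)^{-1}A_wD(\psi_w),\qquad \Pi_{\rm root}(X)=a^\top D(\psi_{\rm root})/h.$$

The rows of these matrices sum to one. The *path product* of a downward path $w_1,\dots,w_k$ in the tree is $\Pi_{w_1}\cdots\Pi_{w_k}$. We call $X$ **$S$-regular** if no activation vanishes and:

- **(R1)** All coordinates of the $x_i$, and all entries of the $\Pi_w$, have modulus in $[1/S,S]$.
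- **(R2)** Every path product that avoids the root, and its inverse, has norm at most $S$.
- **(R3)** Every path product that starts at the root has entries of modulus in $[1/S,S]$.

Let $\mathcal W$ be a set of non-root nodes closed under taking descendants. We say that $X$ is $S$-regular *on $\mathcal W$* if (R1) and (R2) hold within $\mathcal W$.

The number $S$ serves as our condition number. Smoothing keeps it small:

**Claim 1.** *For a $\sigma$-smoothed circuit, shared or unshared, and $\gamma\in(0,1)$, the input is $S$-regular with probability at least $1-\gamma$ over both weights and input, where $S=((r/\sigma)^L/\gamma)^{C}$ and $C$ is an absolute constant.*

*Proof.* Call a quantity *moderate* if it has a bound of the stated form. Let $b$ be a row of weights and $n\in\mathbb C^r$ a fixed unit vector. Some coordinate of $n$ has modulus at least $r^{-1/2}$. Conditioning on the other entries of $b$ gives

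$$\Pr[\,|b^\top n|\le t\,]\le2t\sqrt r/\sigma.\tag{2}$$

For a non-root node $w$ put

$$\kappa_w=\max\Big\{\|A_w^{-1}\|,\ \max_{\alpha,\beta}|(A_w)_{\alpha\beta}|^{-1},\ \max_\alpha\frac{\|\psi_w\|}{|\phi_{w,\alpha}|}\Big\}\ge1.$$

The norm $\|A_w^{-1}\|$ is at most $\sqrt r$ divided by the least distance from a row to the span of the others. Condition on $X$ and on all levels below $w$. Then eq. 2 gives $\Pr[\kappa_w>t]\le6r^2/(\sigma t)$, and hence $\mathbb E\kappa_w^{1/2}\le5r/\sigma$.

For a leaf $i$, let $\mathcal K_i$ be the product of $\kappa_w$ over the non-root nodes on the path from $i$ to the root and over their siblings. There are two factors per level. Applying Cauchy–Schwarz within each level and conditioning level by level, we get $\mathbb E\mathcal K_i^{1/4}\le(5r/\sigma)^L$. This uses independence only between levels, so it also holds under sharing.

By Markov's inequality and a union bound, all $\mathcal K_i$ are moderate except with probability $\gamma/3$. Except with probability $\gamma/3$, all $|x_{i,\alpha}|^{\pm1}$ are moderate too. Assume both events.

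We have $\operatorname{cond}(A_w)\le r\kappa_w$ and $\operatorname{cond}D(\phi_w)\le\sqrt r\kappa_w$. Hence every $\operatorname{cond}D(\psi_w)$ is moderate. For non-root $w$, the entries of $\Pi_w$ have modulus between $(r\kappa_w\operatorname{cond}D(\psi_w))^{-1}$ and $\kappa_w$. This gives (R1) below the root.

With primes denoting siblings, a path product that avoids the root equals

$$D(\phi_{w_1})^{-1}A_{w_1}D(\phi_{w_2'})A_{w_2}\cdots D(\phi_{w_k'})A_{w_k}D(\psi_{w_k}).$$

Its condition number is therefore moderate. It fixes $\mathbf 1$, so its norm and the norm of its inverse are at most its condition number. This gives (R2).

An entry of a path product starting at the root has the form $a^\top n/a^\top\psi_{\rm root}$. Here $n$ is a column of $D(\psi_{\rm root})M$, and $M$ is the identity or a path product avoiding the root. There are at most $2Nr$ such columns, and $(\|n\|/\|\psi_{\rm root}\|)^{\pm1}$ is moderate for each. These columns and $\psi_{\rm root}$ are independent of $a$. Eq. 2 and $\|a\|\le\sqrt r$ now give (R3), and (R1) at the root, except with probability $\gamma/3$. ∎

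Let $i(w)$ be the leftmost leaf beneath a non-root node $w$. By multilinearity,

$$\psi_w=T_w\,x_{i(w)},\qquad \phi_w=J_w\,x_{i(w)},\qquad J_w=A_wT_w,$$

where $T_w$ depends only on the other patches beneath $w$ and on the weights strictly beneath $w$. For a leaf, $T_w=I$. Put $G_w(X)=D(\phi_w)^{-1}J_w$, so that $G_wx_{i(w)}=\mathbf 1$. For a leaf $i$, and for an internal node $w$ with left child $w_0$,

$$G_i=\Pi_iD(x_i)^{-1},\qquad G_w=\Pi_wG_{w_0},\qquad T_w=D(\psi_w)G_{w_0}.\tag{3}$$

Given an $S$-regular input $X^\circ$, we may rescale the circuit, without changing $h$, so that $\phi_w(X^\circ)=\mathbf 1$ at every non-root node. We call this the circuit **normalized at $X^\circ$**. Its matrices are

$$A_i=G_i(X^\circ),\qquad A_w=\Pi_w(X^\circ)=G_w(X^\circ)\,G_{w_0}(X^\circ)^{-1}.\tag{4}$$

Their entries have modulus in $[S^{-2},S^2]$. In this circuit, for every $S$-regular $X$ and non-root $w$,

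$$\|A_w^{\pm1}\|,\ \|G_w^{\pm1}\|\le S^2,\qquad \operatorname{cond}D(\psi_w)\le S^4,\qquad \operatorname{cond}(T_w)\le S^8.\tag{5}$$

For the middle bound at an internal node, note that $\psi_{w,\beta}(X)$ is proportional, as a function of $\beta$, to $\Pi_w(X)_{1\beta}/\Pi_w(X^\circ)_{1\beta}$. The other bounds follow from eq. 3 and 4.

From now on $S\ge\max\{N,r,B,10\}$. We write $O^*(t)$ for a quantity of norm at most $S^Ct$, with $C$ an absolute constant. Two circuits are **$\eta$-close** on a set of nodes if each weight of one is the corresponding weight of the other times $e^t$, for some complex $t$ with $|t|\le\eta$.

**Claim 2.** *There is an absolute constant $C_0$ such that the following holds for $\eta\le S^{-C_0}$. Suppose two circuits are $\eta$-close on $\mathcal W$, and $X$ is $S$-regular on $\mathcal W$ for the first. Then $X$ is $2S$-regular on $\mathcal W$ for the second. Marking the second circuit by tildes, for all $w\in\mathcal W$,*

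$$\tilde\phi_w=\phi_w\circ(\mathbf 1+O^*(\eta)),\qquad \tilde G_w=G_w+O^*(\eta).$$

*Proof.* Write $\tilde\phi_w=\phi_w\circ(\mathbf 1+d_w)$ and $\tilde A_w=A_w+A_w\circ\Delta_w$, where $\Delta_w$ has entries of modulus at most $2\eta$. If $w$ has children $u,u'$, then $d_w=\Pi_w(d_u+d_{u'})+e_w$, where

$$e_w=\Pi_w(d_u\circ d_{u'})+(\Pi_w\circ\Delta_w)\big((\mathbf 1+d_u)\circ(\mathbf 1+d_{u'})\big).$$

The same holds at a leaf with $d_u=d_{u'}=0$.

Suppose inductively that $\|d_u\|\le S^7\eta\le 1$ strictly beneath $w$. Then the vectors $e$ at and beneath $w$ have norm at most $S^{15}\eta^2+S^4\eta$. Unrolling the recursion expresses $d_w$ as a sum of fewer than $2N$ such vectors, each multiplied by a path product or the identity. For $\eta\le S^{-11}$ we get

$$\|d_w\|\le2NS(S^{15}\eta^2+S^4\eta)\le S^7\eta.$$

This proves the first estimate, and shows that each entry of $\Pi_w$ changes by a factor $1+O^*(\eta)$.

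For path products use the identity

$$\tilde\Pi_1\cdots\tilde\Pi_k-\Pi_1\cdots\Pi_k=\sum_j\tilde\Pi_1\cdots\tilde\Pi_{j-1}(\tilde\Pi_j-\Pi_j)\Pi_{j+1}\cdots\Pi_k.$$

By induction on $k$, the shorter perturbed products have norm at most $2S$. The difference is therefore at most $2LS^2\max_j\|\tilde\Pi_j-\Pi_j\|=O^*(\eta)$. For large $C_0$ this gives $2S$-regularity, including the bounds on inverses. Eq. 3 gives the estimate for $G_w$. ∎

## 5 Learnability Analysis

Sec. 5.1 explains why we take logarithms of labels. Sec. 5.2 shows that the logarithms reveal the symmetries of a pooling window. Sec. 5.3 turns this into a procedure for learning one more layer, and sec. 5.4 proves theorem 1. Sec. 5.5 treats rectifier networks.

### 5.1 Preliminaries

Correlations with the labels themselves carry almost no information:

**Claim 3.** *Let the weights be unshared and uniform on $[-1,1]$. For every fixed function $f$ with $\mathbb E|f(X)|^2\le1$,*

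$$\mathbb E_{\rm weights}\ \frac{|\mathbb E_X[h\bar f]|^2}{\mathbb E_X|h|^2}\le r^{-N}.$$

*Proof.* The $r^N$ monomials $\prod_ix_{i,d_i}$ are orthonormal. Let $\mathcal A$ be the vector of coefficients of $h$ in these monomials. Its law is invariant under a separate signed permutation in each mode, since such a map acts on the columns of one leaf matrix. Thus $\mathbb E[\mathcal A\mathcal A^\top/\|\mathcal A\|^2]=r^{-N}I$. Bessel's inequality completes the proof. ∎

Logarithms of labels have only polynomial fluctuations:

**Claim 4.** *If $f$ is a non-zero multilinear form in $n$ independent standard complex Gaussian vectors, then $\ell=\log|f|^2$ satisfies $\|\ell-\mathbb E\ell\|_{L^4}\le Cn$.*

*Proof.* The logarithm of the modulus of a non-zero polynomial has finite Gaussian moments of every order. Let $\mathbb E_k$ denote averaging over the $k$-th vector. Given the other vectors, $f$ is almost surely a non-degenerate centered complex Gaussian. So $\ell-\mathbb E_k\ell$ is the centered logarithm of an exponential variable, and its $L^4$ norm is an absolute constant. Now sum the martingale differences $\mathbb E[\ell-\mathbb E_k\ell\mid x_1,\dots,x_k]$. ∎

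We will also use an integration by parts formula. Let $x,x'\in\mathbb C^r$ be independent standard complex Gaussians, and let $\mathbf U=(U,U')$ be a pair of traceless matrices. Such pairs carry the Frobenius norm. Define

$$V=(Ux)^\top\partial_x+(U'x')^\top\partial_{x'},\qquad s=x^*Ux+x'^*U'x',$$

$$W_{\mathbf U}(x,x')=|s|^2-\|Ux\|^2-\|U'x'\|^2,$$

where $\partial$ denotes holomorphic derivatives.

Let $F$ be smooth, with derivatives of polynomial growth. Since the traces vanish, Gaussian integration by parts gives $\mathbb E[VF]=\mathbb E[sF]$ and $\mathbb E[\bar VF]=\mathbb E[\bar sF]$. Moreover $\bar Vs=\|Ux\|^2+\|U'x'\|^2$. Therefore

$$\mathbb E[V\bar VF]=\mathbb E[s\,\bar VF]=\mathbb E[\bar V(sF)-F\,\bar Vs]=\mathbb E[F\,W_{\mathbf U}].\tag{6}$$

In particular $\mathbb EW_{\mathbf U}=0$. Note that $W_{\mathbf U}$ is a Hermitian form in $\mathbf U$.

### 5.2 From Labels to Symmetries

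Fix a circuit normalized at an $S$-regular input, and assume that a random input is $S$-regular with probability at least $1/2$. Let $v$ be an internal node other than the root, with children $u,u'$. Write $x=x_{i(u)}$ and $x'=x_{i(u')}$.

Condition on the remaining patches beneath $v$, denoted $\omega$. This fixes $J=J_u$ and $J'=J_{u'}$, and $\psi_v=(Jx)\circ(J'x')$. The infinitesimal symmetries of this product include

$$\mathfrak g_\omega=\{(J^{-1}\Lambda J,\ -J'^{-1}\Lambda J'):\ \Lambda\text{ diagonal and traceless}\}.$$

The following claim is the heart of the paper. It identifies $\mathfrak g_\omega$ using no knowledge of the circuit outside $v$.

**Claim 5.** *Suppose $\operatorname{cond}(J),\operatorname{cond}(J')\le S^{13}$. Then*

$$q_\omega(\mathbf U):=\mathbb E\big[\log|y|^2\;W_{\mathbf U}(x,x')\ \big|\ \omega\big]$$

*is a positive semidefinite Hermitian form on traceless pairs, and for an absolute constant $C$,*

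$$S^{-C}\operatorname{dist}(\mathbf U,\mathfrak g_\omega)^2\le q_\omega(\mathbf U)\le S^{C}\operatorname{dist}(\mathbf U,\mathfrak g_\omega)^2.$$

*Proof.* The noise contributes nothing, because it is independent of the input and $\mathbb EW_{\mathbf U}=0$. So we may take $y=h$.

We first describe the circuit outside $v$. Let $v'$ be the sibling of $v$, and put $x''=x_{i(v')}$. By multilinearity,

$$h=x''^\top H\psi_v,$$

where $H$ depends only on patches outside $v$ other than $x''$. At a regular input, let $\rho$ be the path product from the root to the parent of $v$. Expanding eq. 1 gives

$$H=h\cdot G_{v'}^\top D(\rho)\,\Pi_v\,D(\psi_v)^{-1}.$$

By (R2), (R3) and eq. 5, $\operatorname{cond}(H)\le S^{12}$ at such an input. This bound therefore holds with probability at least $1/2$, independently of all patches beneath $v$. Since $H$ is polynomial in the input, it is also almost surely invertible.

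Next we prove positivity. Condition on $H$ and put $g=H\psi_v$, a holomorphic function of $(x,x')$. Averaging $\log|h|^2$ over $x''$ gives $\log\|g\|^2$ plus a constant. For $t>0$,

$$V\bar V\log(\|g\|^2+t)=\frac{\|g\wedge Vg\|^2+t\|Vg\|^2}{(\|g\|^2+t)^2},\tag{7}$$

where $\|b\wedge c\|^2=\|b\|^2\|c\|^2-|b^*c|^2$. Insert eq. 7 into eq. 6 and let $t\to0$. Dominated convergence on one side and Fatou's lemma on the other yield

$$q_\omega(\mathbf U)\ge\mathbb E\,\frac{\|g\wedge Vg\|^2}{\|g\|^4}\ge\frac{1}{2S^{48}}\,\mathbb E\,\frac{\|\psi_v\wedge V\psi_v\|^2}{\|\psi_v\|^4}\ge0.\tag{8}$$

For the upper bound, let $\mathbf U\in\mathfrak g_\omega$. Then $V\psi_v=0$, so eq. 7 vanishes for every $t$, and $q_\omega(\mathbf U)=0$. A positive semidefinite form is unchanged when a null vector is added to its argument. Also $q_\omega(\mathbf U)=O^*(\|\mathbf U\|^2)$ for every $\mathbf U$, by claim 4, Cauchy–Schwarz and $\mathbb EW_{\mathbf U}=0$. The upper bound follows.

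For the lower bound, the last ratio in eq. 8 is unchanged if we rescale so that $\|J\|=\|J'\|=1$. Then $\|\psi_v\|\le\|x\|\|x'\|$. The polynomial map $\Omega=\psi_v\wedge V\psi_v$ is homogeneous of degree two in each of $x$ and $x'$. The length and direction of a Gaussian vector are independent, so

$$\mathbb E\frac{\|\Omega\|^2}{\|\psi_v\|^4}\ge\mathbb E\frac{\|\Omega\|^2}{\|x\|^4\|x'\|^4}=\frac{\mathbb E\|\Omega\|^2}{r^2(r+1)^2}.$$

Distinct holomorphic monomials are orthogonal and have norm at least one. Hence every coefficient of $\Omega$ is $O^*(q_\omega(\mathbf U)^{1/2})$. The degree is four, so the same holds after changing variables to $\phi=Jx$ and $\phi'=J'x'$.

Put $Y=JUJ^{-1}$ and $Y'=J'U'J'^{-1}$. Then $V\psi_v=(Y\phi)\circ\phi'+\phi\circ(Y'\phi')$. For $\alpha\ne\beta$, the component

$$\Omega_{\alpha\beta}=\phi_\alpha\phi'_\alpha(V\psi_v)_\beta-\phi_\beta\phi'_\beta(V\psi_v)_\alpha$$

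has the following coefficients:

| Monomial | Coefficient |
|---|---|
| $\phi_\alpha^2\phi'_\alpha\phi'_\beta$ | $Y_{\beta\alpha}$ |
| $\phi_\alpha\phi_\beta\phi_\alpha'^2$ | $Y'_{\beta\alpha}$ |
| $\phi_\alpha\phi_\beta\phi'_\alpha\phi'_\beta$ | $(Y+Y')_{\beta\beta}-(Y+Y')_{\alpha\alpha}$ |

Let $\Lambda$ be the diagonal part of $Y$. Since $Y$ and $Y'$ are traceless, the table shows that $Y-\Lambda$ and $Y'+\Lambda$ are $O^*(q_\omega(\mathbf U)^{1/2})$. Conjugating back proves the lower bound. ∎

### 5.3 Learning One More Layer

Assume now that a random input is $S$-regular with probability at least $1-\gamma\ge1/2$. Set $\eta=S^{-C_1}$, where $C_1$ is a sufficiently large absolute constant. No exponent hidden in $O^*$ depends on $C_1$. The algorithm maintains the following invariant.

> $(\mathcal I_l)$ We hold estimates $\hat A_w$ at all levels below $l$. For some $S$-regular $X^\circ$ and some ordering of channels, they are $\eta$-close to the true circuit normalized at $X^\circ$.

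Invariant $(\mathcal I_0)$ requires no estimates. Suppose $(\mathcal I_l)$ holds, and take the true circuit in the normalization it provides. Consider a node $v$ at one of the levels $1,\dots,l+1$, with children $u,u'$.

Given an example, replace $x$ and $x'$ by fresh Gaussians, and let $\omega$ now denote the resulting patches beneath $v$. The fresh vectors serve only to evaluate the test below. They do not affect $q_\omega$, and $\omega$ is independent of $x,x'$.

Let $t\in\mathbb C^m$, with $m\le2Nr^2$, index the estimated weights strictly beneath $u$ and $u'$. Multiply the $k$-th weight by $e^{t_k}$, and call the resulting matrices $T_u,T_{u'}$ simply $T_t,T'_t$. The estimate corresponds to $t=0$. The truth corresponds to some $t^\star$ with $\|t^\star\|_\infty\le\eta$.

We **accept** $\omega$ if it is $2S$-regular for the estimated circuit on the nodes strictly beneath $u,u'$, and $\operatorname{cond}(T_0),\operatorname{cond}(T'_0)\le2S^8$. The learner can perform this test. By claim 2 and eq. 3 and 5, the restriction of every $S$-regular input is accepted. In particular, acceptance has probability at least $1/2$.

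For a traceless pair $\mathbf Z=(Z,Z')$ define

$$\Phi_{t,\omega}\mathbf Z=(T_t^{-1}ZT_t,\ T_t'^{-1}Z'T'_t).$$

Let $\omega$ be accepted. Claim 2, applied with $2S$, and eq. 3 give

$$T_tT_0^{-1}=I+O^*(\|t\|_\infty),\qquad T'_tT_0'^{-1}=I+O^*(\|t\|_\infty)\tag{9}$$

on a polydisc of radius $S^{-C}$. On a polydisc of this kind $\Phi_{t,\omega}$ is holomorphic in $t$, and both it and its inverse are $O^*(1)$. Cauchy's estimates give

$$\partial_k\Phi_{0,\omega}=O^*(1),\qquad \Phi_{t^\star,\omega}=\Phi_{0,\omega}+\sum_kt^\star_k\,\partial_k\Phi_{0,\omega}+O^*(\eta^2).\tag{10}$$

The true $J,J'$ have condition number at most $4S^{12}\le S^{13}$, so claim 5 applies when $v$ is not the root. Finally, $\Phi_{t^\star,\omega}$ maps the subspace

$$\mathfrak g=\{(A_u^{-1}\Lambda A_u,\ -A_{u'}^{-1}\Lambda A_{u'}):\ \Lambda\text{ diagonal and traceless}\},$$

which does not depend on $\omega$, onto $\mathfrak g_\omega$.

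Searching for $\mathfrak g$ with $\Phi_{0,\omega}$ alone would leave an error $O^*(\eta)$, and we would lose a power of $S$ at every level. We therefore enlarge the search space to include the first-order terms of eq. 10. For a tuple $c=(\mathbf Z_0,\dots,\mathbf Z_m)$ of traceless pairs, put

$$\mathbf U_c(\omega)=\Phi_{0,\omega}\mathbf Z_0+\eta^{1/2}\sum_{k=1}^m\partial_k\Phi_{0,\omega}\mathbf Z_k,$$

$$Q(c)=\mathbb E\big[\mathbb 1_{\omega\text{ accepted}}\;q_\omega(\mathbf U_c(\omega))\big].$$

The form $Q$ is positive semidefinite and has polynomial dimension. The derivatives are computed from the estimated circuit by the chain rule.

**Stage $l$**, for $0\le l\le L-2$, consists of four steps. The first three are carried out for every node $v$ at levels $1,\dots,l+1$.

1. Draw fresh pairs of examples $(X,y),(X_0,y_0)$. Estimate $Q$ by the empirical mean $\hat Q$ of the forms
$$c\mapsto\mathbb 1_{\omega\text{ accepted}}\,\log|y/y_0|^2\;W_{\mathbf U_c(\omega)}(x,x').$$
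2. Draw a uniformly random traceless pair $\mathbf R$ of unit norm. Solve the linear system that gives the minimizer $\hat c$ of
$$\|c-(\mathbf R,0,\dots,0)\|^2+\eta^{-3}\hat Q(c).\tag{11}$$
3. Draw one fresh input $X^\bullet$, the same for all $v$, and let $(U,U')=\mathbf U_{\hat c}(X^\bullet)$. Let the rows of $\hat G_u$ be the left eigenvectors of $U$, scaled so that $\hat G_ux^\bullet_{i(u)}=\mathbf 1$. Define $\hat G_{u'}$ from $U'$ in the same way. Order its rows by matching each eigenvalue $\lambda$ of $U$ with the eigenvalue of $U'$ nearest to $-\lambda$.
4. Replace all estimates at levels $0,\dots,l$ according to eq. 4: $\hat A_i=\hat G_i$ at leaves, and $\hat A_w=\hat G_w\hat G_{w_0}^{-1}$ elsewhere.

**Claim 6.** *If $(\mathcal I_l)$ holds, then stage $l$, with $O^*(\eta^{-8})$ examples and operations, establishes $(\mathcal I_{l+1})$ except with probability $\gamma+3NS^{-10}$.*

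*Proof.* Fix $v$. The estimator in step 1 is unbiased, because $W$ has mean zero given $\omega$ and $y_0$. Its entries have variance $O^*(1)$, by claim 4, eq. 10 and Cauchy–Schwarz. By Chebyshev's inequality, $\|\hat Q-Q\|\le\eta^4$ except with probability $S^{-10}$.

On this event eq. 11 is strictly convex. Its value at $c=0$ is $1$, and its value at any $c$ is at least

$$\|c-(\mathbf R,0,\dots,0)\|^2-\eta\|c\|^2+\eta^{-3}Q(c).\tag{12}$$

It follows that

$$\|\hat c\|\le3,\qquad Q(\hat c)\le2\eta^3.\tag{13}$$

We next show that the first component $\hat{\mathbf Z}_0$ of $\hat c$ is close to the orthogonal projection $\mathbf Z^\star$ of $\mathbf R$ on $\mathfrak g$. Let $c^\star$ have components $\mathbf Z_0=\mathbf Z^\star$ and $\mathbf Z_k=\eta^{-1/2}t_k^\star\mathbf Z^\star$. By eq. 10, $\mathbf U_{c^\star}(\omega)$ is within $O^*(\eta^2)$ of $\mathfrak g_\omega$ for every accepted $\omega$. Claim 5 gives $Q(c^\star)=O^*(\eta^4)$. So the value of eq. 11 at $c^\star$ is $\|\mathbf Z^\star-\mathbf R\|^2+O^*(\eta)$. By eq. 12,

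$$\|\hat{\mathbf Z}_0-\mathbf R\|^2\le\|\mathbf Z^\star-\mathbf R\|^2+O^*(\eta).\tag{14}$$

For every accepted $\omega$ we also have

$$\mathbf U_{\hat c}(\omega)=\Phi_{t^\star,\omega}\hat{\mathbf Z}_0+O^*(\eta^{1/2}).\tag{15}$$

By eq. 13, some accepted $\omega$ has $q_\omega(\mathbf U_{\hat c}(\omega))\le4\eta^3$. Claim 5 and eq. 15 then give $\operatorname{dist}(\hat{\mathbf Z}_0,\mathfrak g)=O^*(\eta^{1/2})$. Combining this with eq. 14 and Pythagoras' theorem,

$$\hat{\mathbf Z}_0=\mathbf Z^\star+O^*(\eta^{1/4}).\tag{16}$$

Let $\Lambda^\star$ be the diagonal matrix that defines $\mathbf Z^\star$. For $\alpha\ne\beta$, the difference $\Lambda^\star_\alpha-\Lambda^\star_\beta$ is a linear functional of $\mathbf R$. Its norm is at least $S^{-C}$ by eq. 5. A coordinate of a uniform unit vector in $\mathbb C^n$ has modulus below $\tau$ with probability at most $n\tau^2$. Hence, except with probability $S^{-10}$, the diagonal entries of $\Lambda^\star$ are separated by $S^{-C'}$, with $C'$ absolute.

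Now consider step 3. Except with probability $\gamma$, the input $X^\bullet$ is $S$-regular and hence accepted at every $v$. It is independent of $\hat c$, and its restriction beneath $v$ has the law of $\omega$. By eq. 13 and Markov's inequality, except with further probability $S^{-10}$, the form $q$ at $X^\bullet$ takes a value at most $2S^{10}\eta^3$ on $(U,U')$.

Write $G=G_u(X^\bullet)$ and $G'=G_{u'}(X^\bullet)$. These differ from $J,J'$ by diagonal factors on the left. So claim 5 provides a diagonal $\Lambda$ with

$$GUG^{-1}=\Lambda+O^*(\eta^{3/2}),\qquad G'U'G'^{-1}=-\Lambda+O^*(\eta^{3/2}).\tag{17}$$

Eq. 15 and 16 give $\Lambda=\Lambda^\star+O^*(\eta^{1/4})$. For large $C_1$, the entries of $\Lambda$ are therefore separated by $S^{-C'}/2$.

By Gershgorin's theorem, the matrices in eq. 17 have simple eigenvalues, and step 3 matches them correctly. The eigenvector equation shows that their left eigenvectors are, up to scale, within $O^*(\eta^{3/2})$ of the coordinate vectors. Since $Gx^\bullet_{i(u)}=G'x^\bullet_{i(u')}=\mathbf 1$, we obtain

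$$\hat G_u=G+O^*(\eta^{3/2}),\qquad \hat G_{u'}=G'+O^*(\eta^{3/2}),$$

up to a common permutation of rows. It suffices to compute the eigenvectors to accuracy $\eta^2$, which takes polynomial time.

Take a union bound over the fewer than $N$ nodes $v$. The permutations amount to reordering the channels of the true circuit. By eq. 4 and 5, step 4 recovers the circuit normalized at $X^\bullet$ with additive error $O^*(\eta^{3/2})$. Its weights have modulus at least $S^{-2}$, so the estimates are $O^*(\eta^{3/2})$-close to it. For large $C_1$ this is at most $\eta$. ∎

The stage ends with the accuracy it started with, so a single choice of $\eta$ serves at every depth.

### 5.4 Learning the Whole Circuit

We first state the result for fixed weights.

**Theorem 2.** *Let $\varepsilon,\delta\in(0,1)$. Fix a circuit of the form in eq. 1, and suppose a standard complex Gaussian input is $S$-regular with probability at least $1-\delta/(2L)$. There is an algorithm that, given $S,B,\varepsilon,\delta$, uses $\operatorname{poly}(N,r,S,B,1/\varepsilon,1/\delta)$ examples and operations. With probability at least $1-\delta$ it returns a circuit $\hat h$ of the same shape, with complex weights, such that*

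$$|\hat h(X)-h(X)|\le\varepsilon|h(X)|\quad\text{for every $S$-regular }X.$$

*Proof.* Enlarge $S$ so that $S\ge\max\{N,r,B,10,1/\varepsilon,1/\delta\}$. Run stages $0,\dots,L-2$. By claim 6, $(\mathcal I_{L-1})$ holds except with probability $\delta/2+3NLS^{-10}$.

Let $u,u'$ be the children of the root. In the normalization provided by the invariant,

$$h=\psi_u^\top K\psi_{u'},\qquad K=A_u^\top D(a)A_{u'}.$$

It remains to estimate $K$. Use the notation and acceptance test of sec. 5.3 with $v$ the root. Since $\mathbb E\xi=1$,

$$\mathbb E[\,y\,\bar x\,\bar x'^\top\mid\omega]=T_{t^\star}^\top K\,T'_{t^\star}.$$

Let $\hat K$ be the average of $(T_0^\top)^{-1}(y\,\bar x\,\bar x'^\top)\,T_0'^{-1}$ over fresh accepted examples. By eq. 9 and the acceptance test, each term has mean $K+O^*(\eta\|K\|)$ and second moment $O^*(\|K\|^2)$. So $O^*(\eta^{-2})$ examples give $\hat K=K+O^*(\eta\|K\|)$, except with probability $S^{-10}$. The total failure probability is at most $\delta$.

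Return $\hat h=\hat\psi_u^\top\hat K\hat\psi_{u'}$. This is the circuit with $\hat A_u=I$, $\hat A_{u'}=\hat K$ and $\hat a=\mathbf 1$. For $S$-regular $X$, claim 2 gives

$$\hat h-h=O^*(\eta\,\|K\|\|\psi_u\|\|\psi_{u'}\|).$$

On the other hand,

$$D(\psi_u)\,K\,D(\psi_{u'})=h\cdot\Pi_u^\top D(\Pi_{\rm root})\Pi_{u'}.$$

The right side has norm at most $S^3|h|$. By eq. 5, $\|K\|\|\psi_u\|\|\psi_{u'}\|=O^*(|h|)$. Thus $\hat h-h=O^*(\eta|h|)$, which is at most $\varepsilon|h|$ for large $C_1$. ∎

*Proof of theorem 1.* Put $\gamma_0=\min\{\varepsilon,\delta/(4L)\}$, and take $S$ from claim 1 with $\gamma=\gamma_0\delta/2$. By Markov's inequality, with probability at least $1-\delta/2$ over the weights, a random input is $S$-regular with probability at least $1-\gamma_0$. Apply theorem 2 with $\delta/2$ in place of $\delta$. The stated cost follows because $N,r\le(r/\sigma)^L$. ∎

### 5.5 Rectifier Networks

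We now replace product pooling by ReLU activation and max pooling, and let the $x_i$ be independent standard Gaussians in $\mathbb R^r$. A **rectifier learner** is an algorithm that meets the accuracy guarantee of theorem 1, with $\varepsilon=\delta=1/10$, for every $\sigma$-smoothed unshared rectifier network. Its hypothesis may have any form, and its running time includes the time to evaluate the hypothesis.

We use three learning problems with a secret $s\in\{0,1\}^N$ and uniform inputs $b\in\{0,1\}^N$. To *solve* one of them means to predict the target with error at most $1/5$, with probability at least $4/5$, for every $s$.

- **Parity** has target $s^\top b\bmod2$. A statistical query algorithm sees only expectations of bounded functions of an example, up to a tolerance. To solve parity it needs $2^{\Omega(N)}$ queries or tolerance $2^{-\Omega(N)}$ [22].
- **Rounding modulo 6** has target $\mathbb 1[(s^\top b\bmod6)\ge3]$. This is a candidate weak pseudorandom function of Boneh et al. [23].
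- **Noisy parity** is parity with each training label flipped with probability $1/200$. The algorithm of [24] takes time $2^{O(N/\log N)}$, and no quasi-polynomial algorithm is known.

**Theorem 3.** *There is a constant $c$ such that the following hold for all large $N=2^L$, with $r=N^2$ and $\sigma=N^{-c}$.*

1. *With exact labels, a statistical query rectifier learner needs $2^{\Omega(N)}$ queries or tolerance $2^{-\Omega(N)}$.*
2. *With exact labels, a rectifier learner running in time $T=2^{o(N)}$ solves rounding modulo 6 in time $T\cdot\operatorname{poly}(N)$.*
3. *For one fixed noise law with $B=O(1)$, a rectifier learner running in time $T=2^{o(N)}$ solves noisy parity in time $T\cdot\operatorname{poly}(N)$.*

*Proof.* Let $g:\{0,\dots,N\}\to\{0,1\}$ be known. We build a smoothed network whose labels reveal $g(s^\top b)$ and can be simulated from it.

We begin with a base network. Let $z_1,\dots,z_N$ be the first coordinates of the first patch. Put $b_j=\mathbb 1[z_j>0]$ and $\lambda=N^{-3}\sum_j|z_j|$, and write $t_+=\max\{t,0\}$. The first five layers on the leftmost path compute the following channels, each a rectified linear function of the preceding layer.

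1. The values $(z_j)_+$ and $(-z_j)_+$.
2. The values $(z_j)_+$, $(z_j-\lambda)_+$, $(2\lambda-|z_j|)_+$ and $\lambda$. Put $p_j=(z_j)_+-(z_j-\lambda)_+$.
3. The values $p_{jk}=(p_j+p_k-\lambda)_+$ for $j\le k$, the value $d=\sum_j(2\lambda-|z_j|)_+$, and $\lambda$. Write $p_{kj}=p_{jk}$.
4. Copies of $d$ and $\lambda$, and for each $n$ with $g(n)=1$ a *secret channel*
$$e_n=\Big(\frac\lambda2-\sum_{j,k}s_js_kp_{jk}+2n\sum_js_jp_{jj}-n^2\lambda\Big)_+.$$
5. The value $(\lambda-2d-4\sum_ne_n)_+$, repeated in **all** $r$ channels.

Only the rows of the secret channels depend on $s$. If all $|z_j|\ge\lambda$, then $p_{jk}=\lambda b_jb_k$, and the pre-activation of $e_n$ equals $\lambda\big(\tfrac12-(s^\top b-n)^2\big)$.

The leftmost path of the right half of the tree computes $\lambda'/4$ in its first channel, where $\lambda'$ is the analogue of $\lambda$ for the patch at its foot. Both paths continue with identity matrices. All other conv weights are zero, and the output is the first channel of the root. Dividing the first five matrices on both paths by $N^2$ brings all weights into $[-1,1]$. By homogeneity this only rescales activations, and we keep describing them in the original units.

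Now draw each weight uniformly from an interval of length $\sigma$ in $[-1,1]$ that contains its base value. Outside the secret rows, choose these intervals independently of $s$.

Call an input *typical* if all its coordinates have modulus at most $N$ and $N^2\lambda,N^2\lambda'\in[0.75,0.85]$. This fails with probability $e^{-\Omega(N)}$. In the maximum norm, each of the first five layers is $r$-Lipschitz and each later layer is $(1+r\sigma)$-Lipschitz. On typical inputs the perturbation therefore changes every pre-activation, and the output, by at most $\sigma N^{O(1)}$. Choose $c$ so that this is at most $\lambda/100$.

Let $h_0(X)$ be the output of the perturbed network when the pre-activations of the secret channels are set to zero. Let $h_1(X)$ be its output when all fifth-layer pre-activations on the leftmost path are set to zero. Neither depends on the secret rows. For a typical input there are three cases.

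- Some $|z_j|<\lambda$. Then $d>\lambda$ in the base network. All perturbed fifth-layer pre-activations on the path are negative, so $h=h_1$.
- All $|z_j|\ge\lambda$ and $g(s^\top b)=1$. Then some $e_n=\lambda/2$ in the base network, and again $h=h_1$.
- All $|z_j|\ge\lambda$ and $g(s^\top b)=0$. Then all perturbed secret pre-activations are negative, so $h=h_0$.

These equalities are exact. A simulator draws the weights outside the secret rows once. Given $(b,g(s^\top b))$, it draws a Gaussian input with the signs prescribed by $b$ and labels it according to the three cases. Each simulated example is correct except with probability $e^{-\Omega(N)}$.

Conversely, with probability $1-O(1/N)$ the input is typical and all $|z_j|\ge2\lambda$. In that case $h\ge0.99\lambda$ if $g(s^\top b)=0$, and $0<h\le0.3\lambda$ otherwise. Comparing the learner's hypothesis with $\lambda/2$ thus predicts $g(s^\top b)$ with error $1/10+o(1)$. This proves part 2.

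A statistical query about simulated examples is a statistical query about $(b,g(s^\top b))$, and its value differs from the true one by $e^{-\Omega(N)}$. Taking $g$ to be parity proves part 1.

For part 3, let $\xi=\tfrac89e^\zeta$, where $\zeta$ has density $\tfrac32e^{-3|t|}$. Then $\mathbb E\xi=1$ and $B=O(1)$. On typical inputs, the same perturbation bound shows that $h_0,h_1\in[0.21\lambda,1.01\lambda]$. Given such an input, let $P_0,P_1$ be the laws of the noisy label for the two values of the parity. Their densities differ by a factor of at most $5^3$. With $\nu=1/200$,

$$R_j=\frac{(1-\nu)P_j-\nu P_{1-j}}{1-2\nu},\qquad j=0,1,$$

are therefore probability distributions. They can be sampled by rejection, and $(1-\nu)R_j+\nu R_{1-j}=P_j$. Drawing the label from $R_j$ when the noisy parity label is $j$ simulates the required examples. ∎

For the parameters of theorem 3, theorem 1 learns circuits in time $N^{O(\log N)}$, with exact labels or with the noise of part 3. Suppose either rounding modulo 6 or noisy parity has no quasi-polynomial algorithm. Then, on their respective Gaussian inputs, ***smoothed convolutional arithmetic circuits are learnable in quasi-polynomial time, and smoothed convolutional rectifier networks of the same shape are not.***

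## 6 Discussion

We have shown that complete depth efficiency is compatible with efficient learning. With probability one, the targets of theorem 1 require $r^{N/2}$ channels from a shallow circuit ([1], claims 8 and 14). With high probability they are nevertheless learned from $(r/\sigma)^{O(\log N)}$ random examples.

The comparison with rectifier networks parallels the one in [1], and it has a similar cause. A circuit is polynomial in its weights, so a small perturbation removes every degeneracy, and each pooling window leaves a trace in the labels. ReLU and max discard signals exactly, on open sets of weights. In [1] this lets a deep network collapse to a shallow one. Here it lets the network hide a secret even after perturbation.

This establishes one precise form of the advantage that Cohen and Shashua conjectured, and its scope is limited in several ways. The algorithm assumes equal widths, a known pooling tree and labels generated by a circuit, and it is not gradient descent. Theorem 3 concerns particular smoothed rectifier networks, and says nothing about those with uniformly random weights. Most importantly, the positivity in eq. 7 uses the complex representation. Whether wide circuits can be learned as efficiently from real Gaussian representations remains open, as does the existence of an algorithm polynomial in $N$ and $r$ together.
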